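# Streaming Submodular Maximization at Ratio 1 − 1/e with Linear Memory, Constant Queries and Unknown Length

Claude

*Autonomous unpublished manuscript*

## Abstract

A summary of a data stream should be small, cheap to update and available at any time. For monotone submodular utilities on iid or randomly ordered streams, the best possible approximation ratio for large summaries is $1-1/e$. Known algorithms only approach this value, and they need the length of the stream in advance. ThreeSieves was proposed to reach $(1-\varepsilon)(1-1/e)$ without the length, but its guarantee fails on a simple example. We give a one-pass algorithm whose expected ratio exceeds $1-1/e$ for every summary size $K$ and after every item. It stores $\mathcal O(K)$ items, makes $\mathcal O(1)$ queries per item, has no accuracy parameter and does not know the length. The main step is to show that a single paced threshold can ignore a constant fraction of the stream and still reach $1-1/e$. The constants are absolute but very large, so the contribution is theoretical.

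## 1 Introduction

Many summarization tasks ask for $K$ items of a ground set $V$ that maximize a utility $f\colon 2^V\to\mathbb R_+$ with $f(\emptyset)=0$. Write
$$\Delta(u\mid S)=f(S\cup\{u\})-f(S)$$
for the gain of an item $u$. We assume that $f$ is *monotone*, meaning that all gains are non-negative. We also assume that it is *submodular*, meaning that $\Delta(u\mid A)\ge\Delta(u\mid A')$ whenever $A\subseteq A'$. Let $OPT=\max_{|S|\le K}f(S)$. With $K$ passes over the data, Greedy [12] achieves the ratio
$$\rho_K=1-(1-1/K)^K>1-1/e .$$

In one pass over an adversarial stream, small-memory algorithms cannot beat $1/2$ by a constant as $K$ grows [8]. Buschjäger et al. [6] therefore considered iid streams. Their main theorem states that ThreeSieves achieves $(1-\varepsilon)(1-1/e)$ with probability $(1-\alpha)^K$. The algorithm uses $\mathcal O(K)$ memory and one query per item, and it needs no stream length. This theorem does not hold as stated (Section 2).

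The algorithms that provably come close to $1-1/e$ are listed in Table 1. Each loses an additive term, and each must be told the length $n$. Running copies for guessed lengths removes the need for $n$. However, under the existing guarantees, every item that a copy misses costs approximation quality. The number of copies then grows without bound as the error tends to zero.

Can the error term and the knowledge of $n$ both be removed within the resource bounds of ThreeSieves? We show that they can, up to constant factors.

- **AnytimeSieves** (Theorem 1) has expected ratio at least $\rho_K-\frac1{10K}>1-1/e$, for every $K$ and on every prefix of an iid or randomly ordered stream. It uses $\mathcal O(K)$ memory and $\mathcal O(1)$ queries per item in the worst case.
- On an infinite iid stream, the setting of [6], its summary reaches ratio $1-1/e$ and keeps it **with probability one**.
- Its core, **TokenSieve** (Theorem 2), stores $K$ items and makes one query per item. It ignores a constant fraction of the stream, yet comes within $\mathcal O(K^{-4/3}\log^2K)$ of the ratio of Greedy.

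**Table 1.** One-pass algorithms. The first row holds for every order. The ThreeSieves row is the claim of [6] for iid streams. The other ratios hold in expectation in random order.

| Algorithm | Ratio | Memory | Queries per item | Needs $n$ |
|---|---|---|---|---|
| SieveStreaming++ [10] | $1/2-\varepsilon$ | $\mathcal O(K/\varepsilon)$ | $\mathcal O(\log K/\varepsilon)$ | no |
| Salsa [13] | $1/2+c$, small $c>0$ | $\mathcal O(K\log K)$ | $\mathcal O(\log K)$ | yes |
| Shortlists [2] | $1-1/e-\varepsilon-\mathcal O(1/K)$ | $2^{\mathrm{poly}(1/\varepsilon)}K$ | $\mathcal O_\varepsilon(1+K^2/n)$, amortized | yes |
| MonotoneStream [11] | $1-1/e-\varepsilon-o(1)$ | $\mathcal O(K/\varepsilon)$ | $\mathcal O(\sqrt{K\log K}/\varepsilon)$ | yes |
| AttenuatedPricing [1] | $1-1/e-\mathcal O(\log K/\sqrt K)$ | not restricted | $\mathcal O(1)$, amortized | yes |
| ThreeSieves [6] | $(1-\varepsilon)(1-1/e)$, claimed | $K$ | $1$ | no |
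| **TokenSieve** | $\rho_K-\mathcal O(K^{-4/3}\log^2K)$ | $K$ | $1$ | yes |
| **AnytimeSieves** | $>1-1/e$ for every $K$ | $\mathcal O(K)$ | $\mathcal O(1)$ | **no** |

Section 2 reviews earlier algorithms. Section 3 presents our algorithms, the theorems and the idea of the proofs, and Section 4 concludes. The appendix contains the complete proofs.

## 2 Related Work

SieveStreaming [3] runs one threshold for each guess of $OPT$ and achieves $1/2-\varepsilon$ in any order. SieveStreaming++ [10] reduces its memory. Salsa [13] was the first algorithm to beat $1/2$ in random order.

ThreeSieves [6] keeps a single guess $v\le K\max_u f(\{u\})$, which it lowers after a long run of rejections. It accepts $u$ if $|S|<K$ and
$$\Delta(u\mid S)\ge\frac{v/2-f(S)}{K-|S|}.$$
This rule cannot guarantee more than $1/2$. Take an additive function with $K$ items of weight $1$ and many items of weight $1/2$, and draw items uniformly. The right-hand side is at most $1/2$. As the number of light items grows, the first $K$ draws are distinct and light with probability tending to one. All of them are accepted, and the value is $OPT/2$ for every choice of the parameters.

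Agrawal, Shadravan and Stein [2] first approached $1-1/e$ in random order, by enumerating subsequences of short windows. Liu, Rubinstein, Vondrák and Zhao [11] reduced the memory to $\mathcal O(K/\varepsilon)$ and asked for a better running time. They also showed that, for fixed $\varepsilon>0$ and large $K$, ratio $1-1/e+\varepsilon$ requires $\Omega(n/K^2)$ memory in random order [11, Theorem 4.4]. Hence $1-1/e$ is the best constant that our theorem could give for all $K$. Buchbinder et al. [5] treat more general constraints.

The closest algorithm to ours is AttenuatedPricing of Abdi et al. [1, Theorem 1.2], which solves the secretary version with $4n+1$ queries. Its price grows exponentially with the number of accepted items, decays with time and is scaled by a singleton value. TokenSieve uses a price of the same type, which is also familiar from budget pacing [4]. Our Lemma 3 is a form of their deletion coupling, and related arguments appear in [2, 11]. What we add is an uneven schedule that finishes early, together with an analysis whose total error is $o(1/K)$. The analysis uses the classical observation that the greedy bound improves when optimal items are selected [7].

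For bounded $K$ we enumerate windows as in [2], arranged in a tree as in Garg et al. [9]. Restarting at geometrically spaced positions is a standard device.

## 3 The AnytimeSieves Algorithm

We count stored items, stored real numbers and evaluations of $f$. Arithmetic is exact, and all queried sets have at most $K$ items.

We first give the items arrival times. In a *$T$-timed stream*, each of $n\ge K$ items arrives at an independent uniform time in $[0,T]$. The algorithm sees the times, but knows neither $n$ nor $T$. We want an algorithm that stops a constant amount of time before $1$ and still has ratio $1-1/e$. One run of it then serves all stream lengths within a constant factor of each other.

TokenSieve fills its summary in $K$ rounds. The first round takes the best singleton from a short initial period, and its value $m$ fixes the scale. After that, a balance $q$ of tokens grows continuously, and each round spends one token. The price falls as the balance grows. Set
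$$\gamma=10^{-6},\qquad B=\lceil K^{2/3}\rceil,\qquad \eta=\frac{\ln K}{B},\qquad P(q)=2m\Big(e^{-\eta q}-\frac1K\Big).$$
Note that $P(B)=0$. The balance may be negative.

It remains to decide when time can be saved. At the start, very valuable items must have a chance to arrive. At the end, too few rounds remain to make up for a loss. We therefore hurry only in the middle, and issue tokens at rate $Kr(t)$, where
$$r(t)=\begin{cases}1+9\gamma,& 1/3\le t\le 2/3,\\ 1-\gamma,&\text{otherwise.}\end{cases}$$

**Algorithm 1: TokenSieve.**

1. Until time $\gamma$, keep the item of largest singleton value, preferring the earliest in a tie.
2. Let $S$ consist of this item, or $S\gets\emptyset$ if none arrived. Set $m\gets f(S)$ and $q\gets0$. This ends round $1$.
3. For rounds $i=2,\dots,K$:
   - Let $q$ grow at rate $Kr(t)$ until $q=B$ or an item $u$ with $\Delta(u\mid S)>P(q)$ arrives.
   - If such an item arrived, set $S\gets S\cup\{u\}$.
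   - Set $q\gets q-1$.
4. Return $S$.

Our analysis of TokenSieve requires $K\ge K_0$, for an absolute constant $K_0$. Put $\kappa=\min\{\gamma,1/(40K_0^2)\}$.

For $K<K_0$ we can afford an enumeration, which we call **WindowTree**. It divides $[0,1-\kappa]$ into $M=20K^3$ equal windows and maintains a family of sets, initially $\{\emptyset\}$. During a window, each set $A$ in the family with $|A|<K$ tracks the $K+1$ arrivals of largest gain $\Delta(u\mid A)$, preferring earlier ones in ties. When the window ends, the corresponding sets $A\cup\{u\}$ join the family. The output is the best set in the family.

The *base algorithm* is TokenSieve for $K\ge K_0$ and WindowTree otherwise. AnytimeSieves runs staggered copies of it, each with its own random clock. Let $\theta=\kappa/4$ and $\lambda_j=(1+\theta)^j$ for $j\ge0$. Let $n_0$ be a sufficiently large absolute constant.

**Algorithm 2: AnytimeSieves.** Start with $S=\emptyset$. Each copy is created, with its clock at $0$, when it is first needed. For the item at position $n=1,2,\dots$:

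1. For every $j$ with $\theta\lambda_j<n\le\lambda_j$, advance the clock of copy $j$ by an independent exponential variable of mean $(1-2\theta)/\lambda_j$. Give the item to that copy.
2. Finish every copy $j$ with $\lfloor\lambda_j\rfloor=n$ as if no more items arrived. Replace $S$ by its output if that is better, and delete the copy.
3. If $n\le\max\{K,n_0\}$, store the item and let $S$ be an optimal summary of the stored items.

Let $S^{(n)}$ be the summary after $n$ items, and let $OPT_n$ be the optimum over these items.

**Theorem 1.** *For every $K\ge1$ and every monotone submodular $f$, AnytimeSieves satisfies the following.*

- *It makes one pass and does not know the length of the stream. It stores $\mathcal O(K)$ items and numbers, and makes $\mathcal O(1)$ queries per item. These bounds hold in every execution, with absolute constants.*
- *On an iid or uniformly ordered stream, for every $n$ and conditionally on the multiset of the first $n$ items,*
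$$\mathbb E f(S^{(n)})\ \ge\ \Big(\rho_K-\frac1{10K}\Big)OPT_n\ \ge\ \Big(1-\frac1e+\frac1{50K}\Big)OPT_n .$$
- *On an infinite iid stream with $OPT_\infty=\sup_nOPT_n<\infty$, with probability one, $f(S^{(n)})\ge(1-1/e)\,OPT_\infty$ for all sufficiently large $n$.*

**Theorem 2.** *For all sufficiently large $K$, TokenSieve satisfies the following.*

- *It keeps at most $K$ items, makes at most one query per item and stops before time $1-\gamma$.*
- *On every $T$-timed stream with $1-\gamma\le T\le1$, its output has*
$$\mathbb E f(S)\ge\big(\rho_K-\mathcal O(K^{-4/3}\log^2K)\big)OPT .$$
*Here $OPT$ ranges over all items, including those that arrive after the algorithm has stopped.*

*Proof idea.* We compare each round with a step of Greedy. A round can fall behind only if some optimal items have gains above its price. Such items are accepted if they arrive, so at speed $r<1$ they repay the shortfall in expectation, with a surplus. An item that has been above the price for a while without being accepted is more likely to be still ahead in the stream. It repays the shortfall even at speed $1+9\gamma$.

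The remaining loss comes from items that have been above the price only briefly. After time $1/3$, these have gain $\mathcal O(OPT/K)$. If $N$ optimal items are selected before time $2/3$, they cost $\mathcal O(\gamma)\min\{N/K,\gamma\}\,OPT$.

There are now two cases. A run that strays far from the greedy recurrence has a surplus of order $\gamma\,OPT$. A run that stays close to it has prices of order $OPT/K$ in its last third, and then each selected optimal item improves the greedy bound by $\Omega(OPT/K)$. Either amount covers the loss.

Appendix A proves Theorem 2, Appendix B analyzes WindowTree, and Appendix C derives Theorem 1.

If $n$ is known and $K\ge K_0$, a single TokenSieve suffices. We generate the order statistics of $n$ uniform times one at a time and attach them to the arriving items. This gives a ratio above $1-1/e$ with $K$ stored items and one query per item.

## 4 Conclusion

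The resource bounds sought by ThreeSieves are compatible with the optimal constant $1-1/e$. Neither an accuracy parameter nor the length of the stream is needed, and random order suffices in place of independence.

For a finite prefix our guarantee holds in expectation. The constants $K_0$ and $1/\kappa$, and the size of WindowTree, are far too large for an implementation, and we report no experiments. It remains open whether the same guarantee is possible with small constants, in particular with one query per item when the length is unknown.

# Appendix

## A TokenSieve: Proof of Theorem 2

Throughout this section $K$ is sufficiently large, and hidden constants may depend on the fixed number $\gamma$. We use $1/K\le\eta\le B/K=o(1)$. The case $OPT=0$ is trivial, so scale to $OPT=1$. Fix an optimal set $O$ with $|O|=K$.

We ignore the null event that an arrival coincides with another event. Functions of $t$ refer to the state just before time $t$. We write $x^+=\max\{x,0\}$.

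### A.1 Rounds and the greedy recurrence

The memory and query bounds are immediate once the value $f(S)$ is cached. Let $s(t)=K\int_\gamma^t r$ be the number of tokens issued by time $t$. During round $i\ge2$,
$$q(t)=s(t)-(i-2)\le B. \tag{1}$$
In particular, prices are non-negative. Since $s(1-\gamma)=(1+\gamma/3+2\gamma^2)K\ge K+B$, the last round ends at a time $\sigma<1-\gamma$.

Let $S_i$ be the summary after round $i$, with $S_0=\emptyset$. Put
$$g_i=f(S_i)-f(S_{i-1}),\qquad \Gamma_i=1-f(S_i),\qquad N_i=|O\cap S_i|.$$
Let $\pi_1=m$. For $i\ge2$, let $\pi_i$ be the price at the end of round $i$, before the token is spent. Then $0\le\pi_i\le g_i$, because both are zero in a round that adds no item. Hence $\sum_i\pi_i\le1$. Define
$$X_i=g_i-\pi_i,\qquad D_i=\frac1K\sum_{o\in O}\big(\Delta(o\mid S_{i-1})-\pi_i\big)^+,\qquad Z_i=\pi_i+D_i-\frac{\Gamma_{i-1}}K .$$
Thus $X_i$ is the excess over the price that the round collects, and $D_i$ is the average excess of the optimal items. By monotonicity and submodularity,
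$$\Gamma_{i-1}\le\sum_{o\in O\setminus S_{i-1}}\Delta(o\mid S_{i-1})\le (K-N_{i-1})\pi_i+KD_i .$$
Together with $\Gamma_{i-1}\le 1$, this gives
$$Z_i\ge \frac{N_{i-1}\pi_i}K\ge0,\qquad \pi_i\le Z_i+\frac1K. \tag{2}$$

Let $\omega_i=(1-1/K)^{K-i}\in[1/3,1]$. Set $X=\sum_{i=1}^K\omega_iX_i$, and define $D$ and $Z$ likewise. Unrolling $\Gamma_i=(1-1/K)\Gamma_{i-1}-(Z_i+X_i-D_i)$ gives the identity
$$f(S_K)=\rho_K+Z+X-D. \tag{3}$$
It remains to bound $\mathbb ED$ by $\mathbb E[Z+X]$, up to the stated error.

Call a run *regular* if fewer than $B$ items have singleton value greater than $m$.

**Lemma 1.** *A run is regular with probability $1-\mathcal O(K^{-3})$. In a regular run, $q\ge-B$ at all times, including after the last round.*

*Proof.* Fix $B$ items of largest singleton value. (If $n<B$, every run is regular.) In an irregular run none of them arrives by time $\gamma$. This has probability at most $(1-\gamma)^B$.

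A round that ends with $q>0$ leaves $q>-1$. A round that ends with $q\le0$ adds an item whose gain exceeds $P(0)\ge m$. A regular run has at most $B-1$ rounds of the second kind. ∎

### A.2 From rounds to time

For $x\ge0$ and $y\le B$, define
$$\chi(x,y)=\Big(x-(1-\eta)P(y)+\frac{2\eta m}K\Big)\mathbf 1\{x>P(y)\}.$$
This function is non-negative and non-decreasing in both arguments.

Let $\psi(y)=(x-P(y))^+$. Since $-P'=\eta P+2\eta m/K$, we have $\chi(x,\cdot)=\psi+\psi'$ almost everywhere. Also $\psi'\ge0$. Therefore
$$(x-P(q))^+=\int_{q-1}^q\big(\psi(y)+(y-q+1)\psi'(y)\big)\,dy\le\int_{q-1}^q\chi(x,y)\,dy. \tag{4}$$

For $o\in O$ and $t\in(\gamma,\sigma]$, put
$$x_o(t)=\Delta(o\mid S(t)),\qquad \chi_o(t)=\chi(x_o(t),q(t)),\qquad h_o=f(\{o\})\,\mathbf 1\{f(\{o\})>m\}.$$
Let $\omega(t)$ be the weight $\omega_i$ of the round in progress at time $t$.

**Lemma 2.** *In a regular run,*
$$D\le\big(1+\mathcal O(B/K)\big)\sum_{o\in O}\int_\gamma^\sigma\omega(t)\,r(t)\,\chi_o(t)\,dt+\mathcal O(B/K)\sum_{o\in O}h_o .$$

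*Proof.* Fix $o$ and define
$$W(t)=\int_{-B}^{q(t)}\chi(x_o(t),y)\,dy,\qquad c(t)=(1-1/K)^{K-s(t)} .$$
By Lemma 1 and the monotonicity of $\chi$, we have $0\le W\le 2B\chi_o$. By (1) and Lemma 1, $c(t)/\omega(t)=1\pm\mathcal O(B/K)$.

Just after time $\gamma$ we have $cW\le B\chi(f(\{o\}),0)\le Bh_o$. The last step uses $P(0)\ge m$ and $(1-\eta)P(0)\ge2\eta m/K$.

Within a round, $W'=Kr\chi_o$ and $c'\le2rc$. Hence
$$(cW)'\le(K+4B)\,c\,r\,\chi_o .$$
When round $i\ge2$ ends, $q$ drops by one and $x_o$ does not increase. By (4), $W$ then drops by at least $(\Delta(o\mid S_{i-1})-\pi_i)^+$.

Since $cW$ ends non-negative, the sum of its drops is at most its initial value plus its total growth. This yields
$$\sum_{i=2}^K\omega_i\big(\Delta(o\mid S_{i-1})-\pi_i\big)^+\le\big(1+\mathcal O(B/K)\big)\Big(K\int_\gamma^\sigma\omega\, r\,\chi_o\,dt+Bh_o\Big).$$
The term for $i=1$ is at most $h_o$. Sum over $o$ and divide by $K$. ∎

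### A.3 Exposure

Let $J_o(t)=1$ if $t\in(\gamma,\sigma]$ and $x_o(t)>P(q(t))$, and let $J_o(t)=0$ otherwise. The *exposure* of $o$ is
$$a_o(t)=\int_0^tJ_o .$$
Let $t_o$ be the arrival time of $o$. Then $J_o(t_o)=1$ exactly when $o$ is added in a round $i\ge2$. We call such a round a *hit*, and write $\mathcal H$ for the set of hits over all $o\in O$.

**Lemma 3.** *Let $\varphi(t)\ge0$ be a measurable function of $t$, of $m$, and of the trajectory of $(S,q)$ on $(\gamma,t)$. Then*
$$\mathbb E\int_0^T\frac{\varphi(t)J_o(t)}{1-a_o(t)}\,dt\le\mathbb E\big[\varphi(t_o)J_o(t_o)\big].$$

*Proof.* Condition on all other arrival times. Bars denote quantities of the run without $o$, which is now deterministic. Let $Y\subseteq[0,T]$ be the set of values of $t_o$ for which $o$ enters $S$. For $t>\gamma$, we have $t\in Y$ exactly when $\bar J_o(t)=1$.

Fix $t>\gamma$. If $t_o\in Y\cap[0,t)$, then $o\in S(t)$ and so $J_o(t)=0$. Otherwise the two trajectories agree before $t$. The second case has probability at most $1-\bar a_o(t)/T\le1-\bar a_o(t)$.

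The left-hand side is therefore at most $\int_0^T\bar\varphi\bar J_o\,dt$. The right-hand side equals $\frac1T\int_0^T\bar\varphi\bar J_o\,dt$, and $T\le1$. ∎

Let $I_o(t)$ be the indicator of the event
$$J_o(t)=1,\qquad 1/3\le t\le2/3,\qquad a_o(t)<10\gamma .$$
Since $(1+9\gamma)(1-10\gamma)\le1-\gamma$, whenever $J_o(t)=1$ we have
$$r(t)\le\frac{1-\gamma}{1-a_o(t)}+10\gamma\, I_o(t). \tag{5}$$

**Lemma 4.** *In a regular run, $I_o(t)=1$ implies $\chi_o(t)\le5/K$.*

*Proof.* Let $x=x_o(t)>0$. The gain of $o$ was at least $x$ at all earlier times, and its exposure is below $10\gamma$. So the price was at least $x$ on a subset of $(\gamma,1/3)$ of measure at least $1/3-11\gamma$. In particular $m>0$. Define $y$ by $P(y)=x$. On this subset, $q\le y$.

The quantity $\min\{q,y\}$ thus has total growth at least $(1-\gamma)(1/3-11\gamma)K$. It stays in an interval of length $2B$, and each round lowers it by at most one. Hence at least $0.3K$ rounds lower it. Each of them ends with $q<y+1$, and so has price at least
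$$P(y+1)=e^{-\eta}\Big(x+\frac{2m}K\Big)-\frac{2m}K\ge e^{-\eta}x-\frac{2\eta}K .$$
All prices together sum to at most $1$. Thus $x\le e^\eta(10/3+2\eta)/K\le4/K$, and $\chi_o(t)\le x+2\eta/K\le5/K$. ∎

Let $N(t)=|O\cap S(t)|$, where $S$ stays constant after the algorithm stops. Put $N=N(2/3)$ and $L=\lceil\gamma K\rceil\le2\gamma K$.

**Lemma 5.** *For an absolute constant $C$, we have $\mathbb ED\le(1-\gamma/2)\,\mathbb EX+\mathbb EU+\mathcal O(K^{-2})$, where*
$$U=\frac{CB}K\,m+\eta\sum_{i\in\mathcal H}\pi_i+600\gamma\,\frac{\min\{N,L\}}K .$$

*Proof.* We always have $D\le K$, so irregular runs contribute $\mathcal O(K^{-2})$. Note that $\chi_o$ vanishes where $J_o$ does. In a regular run, Lemma 2, inequality (5) and Lemma 4 give
$$D\le\big(1+\mathcal O(B/K)\big)\bigg[(1-\gamma)\sum_o\int\frac{\omega\chi_oJ_o}{1-a_o}\,dt+\frac{50\gamma}K\sum_o\int I_o\,dt\bigg]+\mathcal O(B/K)\sum_oh_o .$$
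The three sums are non-negative, so we may bound their expectations over all runs.

*First sum.* If $o$ is added in the hit $i$, then $\chi_o(t_o)=X_i+\eta\pi_i+2\eta m/K$. Lemma 3 with $\varphi=\omega\chi_o$ bounds the expectation of the first sum by
$$\mathbb E\Big[X+\eta\sum_{i\in\mathcal H}\pi_i+2\eta m\Big].$$

*Second sum.* Split the integrals according to whether $N(t)<L$. Lemma 3 with $\varphi(t)=\mathbf 1\{t<2/3,\ N(t)<L\}$ bounds the expectation of the part with $N(t)<L$ by $\mathbb E\min\{N,L\}$.

The other part vanishes unless $N\ge L$. By the definition of exposure, $\int I_o\,dt\le10\gamma$ for each $o$. So this part is at most $10\gamma K\,\mathbf 1\{N\ge L\}\le10\min\{N,L\}$. The second sum therefore has expectation at most $11\,\mathbb E\min\{N,L\}$.

*Third sum.* Condition on the arrival times of all items except $o$. Let $\bar m\le m$ be the value of the first round without $o$. Then $h_o\le f(\{o\})\mathbf 1\{f(\{o\})>\bar m\}$. If this indicator is one, then $o$ wins the first round with probability $\gamma/T\ge\gamma$. Thus $\gamma\,\mathbb Eh_o\le\mathbb E[m\,\mathbf 1\{S_1=\{o\}\}]$. Summing over $o$ gives $\mathbb E\sum_oh_o\le\mathbb Em/\gamma$.

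To finish, use $\eta\le B/K$. For large $K$ we also have $(1+\mathcal O(B/K))(1-\gamma)\le1-\gamma/2$ and $550\,(1+\mathcal O(B/K))\le600$. ∎

### A.4 Paying for the early finish

**Lemma 6.** *In a regular run,*
$$2U\le Z+\frac\gamma4(X+D)+\mathcal O\big(\eta^2+B/K^2\big).$$

*Proof.* We bound the three terms of $2U$ in turn.

*First term.* By (2), $m\le Z_1+1/K\le3Z+1/K$. Since $B/K=o(1)$,
$$\frac{2CB}K\,m\le \frac Z4+\mathcal O(B/K^2).$$

*Second term.* For a hit with $N_{i-1}\ge12\eta K$, the first inequality of (2) gives $2\eta\pi_i\le Z_i/6\le\omega_iZ_i/2$. Every hit increases $N_i$, so there are at most $12\eta K+1$ other hits. For each of those, the second inequality of (2) gives $2\eta\pi_i\le\omega_iZ_i/2+2\eta/K$. Hence
$$2\eta\sum_{i\in\mathcal H}\pi_i\le \frac Z2+\mathcal O(\eta^2).$$

*Third term.* We claim that
$$1200\gamma\,\frac{\min\{N,L\}}K\le\frac Z4+\frac\gamma4(X+D). \tag{6}$$

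Suppose first that $Z+X+D\ge1/100$. Then the right-hand side is at least $\gamma/400$. The left-hand side is at most $2400\gamma^2\le\gamma/400$.

Now suppose that $Z+X+D<1/100$. By (3), for every $i$,
$$\Gamma_i\ge\Gamma_K\ge(1-1/K)^K-0.01\ge0.32 .$$
By (1) and Lemma 1, at most $1+s(2/3)+B\le0.7K$ rounds end before time $2/3$. Call the other rounds *late*. Since $Z_i\ge0$, we have $\pi_i\ge\Gamma_{i-1}/K-D_i$. Therefore
$$\sum_{i\text{ late}}\omega_i\pi_i\ge\frac{0.3\cdot0.32}3-D\ge\frac1{50}.$$
Every late round has $N_{i-1}\ge N$, so (2) gives $Z\ge N/(50K)$. Since $1200\gamma\le1/200$, inequality (6) follows.

Adding the three bounds proves the lemma. ∎

*Proof of Theorem 2.* The first statement was shown in A.1. Multiply the inequality of Lemma 5 by $1+\gamma/4$ and use $(1+\gamma/4)(1-\gamma/2)\le1-\gamma/4$. Rearranging gives
$$\mathbb E[X-D]\ge\frac\gamma4\,\mathbb E[X+D]-2\,\mathbb EU-\mathcal O(K^{-2}).$$
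By (3),
$$\mathbb Ef(S_K)\ge\rho_K+\mathbb E\Big[Z+\frac\gamma4(X+D)-2U\Big]-\mathcal O(K^{-2}).$$
In a regular run, Lemma 6 bounds the bracket below by $-\mathcal O(\eta^2+B/K^2)$. In every run the bracket is at least $-2U\ge-\mathcal O(1)$, and irregular runs have probability $\mathcal O(K^{-3})$. Finally, $\eta^2+B/K^2=\mathcal O(K^{-4/3}\log^2K)$. ∎

We now fix $K_0$ so that, for all $K\ge K_0$, Theorem 2 applies and its error is at most $1/(20K)$.

## B WindowTree: Bounded Summary Sizes

Fix an optimal set $O$ with $|O|=K$. A *point* is a pair $(o,t)\in O\times[0,T]$, with *label* $o$ and *time* $t$. Let $Q^*$ consist of one point for each label, with independent uniform times. Let $Q^{\mathrm{iid}}$ consist of $K$ independent uniform points.

**Lemma 7.** *Let $\Phi$ be a bounded, measurable, non-decreasing function of finite point sets. Suppose that every $Q$ has a subset with distinct labels and the same value of $\Phi$. Then $\mathbb E\Phi(Q^*)\ge\mathbb E\Phi(Q^{\mathrm{iid}})$.*

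*Proof.* Given a partition of $\{1,\dots,K\}$, form $K$ points as follows. Give the blocks distinct, uniformly random labels, and give each index an independent uniform time. The partition into singletons produces $Q^*$, while $Q^{\mathrm{iid}}$ is a mixture over partitions. So it suffices to show that splitting a block into two, of sizes $a$ and $b$, does not decrease $\mathbb E\Phi$.

The set $R$ of points of the other blocks has the same law before and after the split. Condition on it. At least two labels are unused by $R$. For a real number $z$ and an unused label $o$, put
$$p_o=\Pr_t\big[\Phi(R\cup\{(o,t)\})\le z\big].$$
Before the split, the $a+b$ points share one label. By the hypotheses, $\Phi\le z$ holds exactly when it holds for $R$ together with each of these points separately. So $\Pr[\Phi\le z]$ is the average of $p_o^{a+b}$ over unused labels.

After the split, monotonicity bounds $\Pr[\Phi\le z]$ by the average of $p_o^a\,p_{o'}^b$ over ordered pairs of distinct unused labels. By the weighted AM–GM inequality,
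$$p_o^a\,p_{o'}^b\le\frac{a\,p_o^{a+b}+b\,p_{o'}^{a+b}}{a+b}.$$
Hence the split does not increase $\Pr[\Phi\le z]$ for any $z$. ∎

**Lemma 8.** *Let $K<K_0$ and $1-\kappa\le T\le1$. On a $T$-timed stream, WindowTree has expected value at least $(\rho_K-\frac1{20K})OPT$. Its memory and its number of queries per item are bounded by an absolute constant.*

*Proof.* The family has at most $(K+2)^M$ sets. Since $K<K_0$, this gives the resource bounds.

Call the items outside $O$ *ordinary*, and condition on their arrival times. A *path* consists of windows $w_1<\dots<w_\ell$ and distinct items $u_1,\dots,u_\ell$, with $0\le\ell\le K$. With gains measured against $\{u_1,\dots,u_{i-1}\}$, each $u_i$ must be one of the following:

- the ordinary item of largest gain in $w_i$, taking the earliest in a tie;
- an item of $O$ whose gain is strictly larger than that of every ordinary item in $w_i$.

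A point set $Q$ *supports* the path if, for each $u_i\in O$, it contains a point with label $u_i$ and time in $w_i$. Let $\Phi(Q)$ be the largest value $f(\{u_1,\dots,u_\ell\})$ of a supported path. A path uses each label at most once, so $\Phi$ satisfies the hypotheses of Lemma 7.

The true arrivals of $O$ form $Q^*$. On a path supported by $Q^*$, only items of $O$ can rank above $u_i$ in its window. So $u_i$ is among the top $K+1$. By induction, every prefix of the path belongs to the family. The output therefore has value at least $\Phi(Q^*)$.

Now consider $Q^{\mathrm{iid}}$. Its times lie in $K$ distinct windows, except with probability at most
$$K\kappa+\frac{K^2}{2M}\le\frac1{20K}.$$
Condition on such times. The labels $o_1,\dots,o_K$, listed in time order, are independent and uniform.

Build a path through these windows, with current set $A$. In the $i$-th window, take $o_i$ if $o_i\notin A$ and it strictly beats every ordinary item there. Otherwise take the best ordinary item, or skip the window if it has none. In every case the gain is at least $\Delta(o_i\mid A)$.

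The set $A$ depends only on earlier labels. So the conditional expected gain is at least $\frac1K\sum_{o\in O}\Delta(o\mid A)\ge(OPT-f(A))/K$. After $K$ steps the expected value is at least $\rho_KOPT$. Thus $\mathbb E\Phi(Q^{\mathrm{iid}})\ge(\rho_K-\frac1{20K})OPT$, and Lemma 7 completes the proof. ∎

## C AnytimeSieves: Proof of Theorem 1

By Theorem 2 and Lemma 8, the base algorithm has the following property for every $K$.

> **(P)** It ignores all arrivals after time $1-\kappa$. On every $T$-timed stream with $T\in[1-\kappa,1]$, its expected value is at least $(\rho_K-\frac1{20K})OPT$.

**Resources.** Copy $j$ is active at position $n$ only if $n\le\lambda_j<n/\theta$. So at most $1+\ln(1/\theta)/\ln(1+\theta)$ copies are active at once, which is an absolute constant. Each uses $\mathcal O(K)$ memory and $\mathcal O(1)$ queries per item. Step 3 takes all stored items if $n\le K$, and otherwise searches at most $2^{n_0}$ sets.

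**Expected ratio.** Fix $n$ and condition on the multiset of the first $n$ items. Treat repeated items as distinct elements, labelled at random. Give a set of elements the value of its underlying set of items. This preserves monotonicity, submodularity and $OPT_n$, and the $n$ elements are now in uniformly random order.

By Step 3 we may assume $n>\max\{K,n_0\}$. Choose $j$ with $\lambda_j\le n<\lambda_{j+1}$. Copy $j$ has finished, after reading $\ell\ge(1-\theta)\lambda_j-1$ items.

Consider an *ideal* run of this copy. After its $\ell$ items it also receives the other $n-\ell$ items, in their stream order, and its clock continues in the same way. This is a fixed rearrangement of positions, so the order is still uniform.

Let $\tau_1<\tau_2<\dots$ be the clock times, and set $T=\tau_{n+1}$. These times form a Poisson process. Given $T$, the first $n$ of them are the order statistics of $n$ independent uniform times in $[0,T]$. So, given $T$, the ideal run reads a $T$-timed stream.

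The means of the two relevant clock times satisfy
$$\mathbb E\tau_\ell\ge1-3\theta-1/\lambda_j,\qquad \mathbb ET\le1-\theta+1/\lambda_j .$$
Let $G$ be the event that $\tau_\ell>1-\kappa=1-4\theta$ and $T\le1$. For large $n_0$ we have $1/\lambda_j\le\theta/2$. Then $G$ can fail only if one of these two times deviates from its mean by at least $\theta/2$. Chernoff's bound for sums of exponential variables gives, for $n_0$ large enough,
$$\Pr[G^c]\le2e^{-\Omega(\theta^2n)}\le\frac1{20n}\le\frac1{20K}.$$

On $G$ we have $T\in[1-\kappa,1]$, and by (P) the real and ideal outputs agree. Both outputs always have value between $0$ and $OPT_n$. Applying (P) conditionally on $T$, the value $F_j$ of the real output satisfies
$$\mathbb EF_j\ge\Big(\rho_K-\frac1{20K}-\Pr[G^c]\Big)OPT_n\ge\Big(\rho_K-\frac1{10K}\Big)OPT_n. \tag{7}$$
Moreover $f(S^{(n)})\ge F_j$. Finally,
$$(1-1/K)^K\le e^{-1-1/(2K)}\le\frac1e\Big(1-\frac1{3K}\Big),$$
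and $\frac1{3e}-\frac1{10}\ge\frac1{50}$. This proves the second statement.

**Infinite iid streams.** By the Hewitt–Savage zero-one law, $OPT_\infty$ is almost surely constant. By monotone convergence, $\mathbb E\,OPT_n\to OPT_\infty$. Apply (7) with $n=\lceil\lambda_j\rceil$ and remove the conditioning. For all large $j$,
$$\mathbb EF_j\ge\Big(1-\frac1e+\frac1{100K}\Big)OPT_\infty .$$
Since $F_j\le OPT_\infty$, the event $F_j\ge(1-1/e)\,OPT_\infty$ has probability at least $1/(100K)$.

Infinitely many copies read pairwise disjoint ranges of positions, and their outputs are independent. So with probability one, the event occurs for one of them. The value $f(S^{(n)})$ never decreases, which proves the third statement. ∎
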